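# The critical dimension for local stationarity of time-varying vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, a smooth and stable time-varying vector autoregression (TV-VAR) stays close to the stationary VAR obtained by freezing its coefficients. We ask how large the dimension $d$ can be, relative to the sample size $n$, before this fails. Suppose that the coordinates of the frozen processes have bounded variances and are Lipschitz in time in $L^2$. We show that the worst-case approximation error is of order $(d/n)\exp\{\Theta(d/n)\}$ for $d\le n^2$. Thus the approximation is guaranteed exactly when $d=o(n)$, and beyond this point a straight line of sparse stable matrices can generate an explosive process. If the coordinatewise impulse responses decay at the rate $k^{-\gamma}$, the critical dimension is $n^{\chi}$ with $\chi=\max\{4\gamma/(2\gamma+1),\min(\gamma,2)\}$. Neither bounded sparsity nor infinite smoothness changes this exponent. As an application, we obtain entrywise rates for the kernel-smoothed Yule–Walker estimator without a spectral norm condition.

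## 1. Introduction

Inference for a TV-VAR rests on the principle that the process resembles a stationary VAR over short periods. Consider the $d$-dimensional model
$$
\mathbf x_i=A_i\mathbf x_{i-1}+\mathbf e_i,\qquad A_i=A(t_i),\quad t_i=i/n,\quad i=1,\dots,n, \tag{1.1}
$$
where the $\mathbf e_i$ are iid with mean zero and identity covariance matrix. Suppose that every $A(t)$, $t\in[0,1]$, has spectral radius less than one. The *frozen process* at time $t$ is the stationary VAR
$$
\tilde{\mathbf x}_i(t)=\sum_{k\ge0}A(t)^k\mathbf e_{i-k}.
$$
We start from stationarity: $t_i=0$ and $\mathbf x_i=\tilde{\mathbf x}_i(0)$ for $i\le0$.

Ding, Qiu and Chen [10, Definition 3.1] call (1.1) *locally stationary in $L^2$* if, for all $i$ and all grid points $t$,
$$
\max_{j\le d}\|X_{ij}-\tilde X_{ij}(t)\|\le C\,(|t_i-t|+n^{-1}), \tag{1.2}
$$
where $C$ does not depend on $d$. They use (1.2) to identify the covariance of the data with the frozen covariance. Their estimation theory also assumes that the spectral norms of the $A_i$ stay below one, with constants that depend on the gap. A uniform gap makes (1.2) easy to verify, but it is restrictive [1]. It bounds the largest eigenvalue of the covariance matrix, and so excludes a common component that loads on all series. It also fails in the simulation design of [10], where $A(1)$ has norm one.

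Condition (1.2) concerns one coordinate at a time. This suggests the following question. *If $A(\cdot)$ is smooth and every coordinate of the frozen processes is well behaved, up to which dimension must the TV-VAR follow its frozen processes?*

For fixed $d$ the approximation is classical; see [7, 14, 17]. It also holds under contraction conditions [8]. High-dimensional work has taken two routes. One assumes uniform decay of impulse responses or uniform operator bounds [2, 5, 13]. The other imposes coordinatewise dependence and smoothness conditions, but takes the frozen family evaluated along $t=i/n$ as the model for the data [6, 20]. To our knowledge, it has not been determined when conditions of the second kind justify the approximation for the recursion (1.1). The freezing method for slowly varying systems [9, 11] gives the sufficient condition $d=o(\sqrt n)$ under bounded variances; see Lemma 4.2.

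We prove that the correct condition is $d=o(n)$. For $d\lesssim n$, the worst-case constant in (1.2) is of exact order $d$. For $n\ll d\le n^2$, the worst-case error is exponential in $d/n$. Short memory raises the critical dimension through three regimes, but never beyond the order $n^2$. Hence the nearly exponential dimensions considered in [10] are not accessible under these coordinatewise conditions alone.

Section 2 describes the comparison behind the upper bounds. Section 3 contains the main results, the examples and an application to estimation. All proofs are in Section 4.

We use the following notation. For a vector, $|v|$ is the Euclidean norm and $|v|_1$ the $\ell^1$ norm. For a matrix or an operator, $|M|_2$ and $|M|_F$ are the spectral and Frobenius norms. Further, $|M|_\infty$ is the largest absolute entry, $|M|_{\ell^1}$ is the largest absolute row sum, and $[M]_{j*}$ and $[M]_{*j}$ are the $j$th row and column. For a random variable, $\|X\|=(\mathbb EX^2)^{1/2}$. We write $\iota=\sqrt{-1}$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the parameters $K$ and $\gamma$ of Section 3.1.

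## 2. Method

Let $\mathbf y_i=\tilde{\mathbf x}_i(t_i)$. This is a locally stationary process of the type studied in [6, 20]. Our object is the error
$$
\delta=\max_{1\le i\le n}\ \max_{j\le d}\|X_{ij}-Y_{ij}\|.
$$

The process $\mathbf y$ solves (1.1) with an additional predictable term:
$$
\mathbf y_i=A_i\mathbf y_{i-1}+\mathbf e_i+\sum_{k\ge1}V_{i,k}\mathbf e_{i-k},\qquad
V_{i,k}=(A_i^k-A_{i-1}^k)-(A_i-A_{i-1})A_{i-1}^{k-1}. \tag{2.1}
$$
Note that $V_{i,k}=0$ for $i\le0$. Define the operator $(Vu)_i=\sum_{k\ge1}V_{i,k}u_{i-k}$ on square summable sequences $(u_i)_{i\le n}$ in $\mathbb R^d$, and put
$$
\mathcal E=|V|_F^2=\sum_{i=1}^n\sum_{k\ge1}|V_{i,k}|_F^2 .
$$

**Lemma 2.1.** *Let $f(\mathbf x)=\sum_{i=1}^nf_i^\top\mathbf x_i$ be any linear functional of the sample. Then*
$$
\|f(\mathbf x)\|\le e^{(1+\mathcal E)/2}\|f(\mathbf y)\|,\qquad
\|f(\mathbf x)-f(\mathbf y)\|\le|V|_2\,\|f(\mathbf x)\|. \tag{2.2}
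$$
*If the innovations are Gaussian, the total variation distance between the laws of $(\mathbf x_i)_{i\le n}$ and $(\mathbf y_i)_{i\le n}$ is at most $\sqrt{\mathcal E}/2$.*

The first bound is Carleman's resolvent inequality [4] applied to $V$. It explains the role of $d/n$. Under the assumptions below, the additional term in (2.1) has $nd$ coordinates in total, with average mean square $O(n^{-2})$. Hence $\mathcal E=O(d/n)$.

## 3. Asymptotic properties

### 3.1. Coordinatewise conditions

Let $K\ge1$ and $\gamma\ge1/2$. We make the following assumptions for all $t,u\in[0,1]$.

1. The path is Lipschitz: $|A(t)-A(u)|_2\le K|t-u|$.
2. The frozen processes are Lipschitz: $\max_j\|\tilde X_{0j}(t)-\tilde X_{0j}(u)\|\le K|t-u|$.
3. The frozen processes have memory exponent $\gamma$:
$$
\max_{j}\sum_{k\ge l}\big|[A(t)^k]_{j*}\big|^2\le K^2(1+l)^{1-2\gamma},\qquad l=0,1,2,\dots
$$

We write $\delta_\gamma(n,d)$ for the supremum of $\delta$ over all paths that satisfy Assumptions 1–3.

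Assumption 1 holds when the entries are uniformly Lipschitz and the rows and columns have boundedly many nonzeros. Assumption 2, restricted to the grid, is necessary for (1.2) by the triangle inequality. Under Assumption 2, the best constant in (1.2) lies between $n\delta$ and $\max(K,n\delta)$.

The sum in Assumption 3 is the variance of the $l$-step forecast of one coordinate. For $\gamma=1/2$ the assumption says only that the frozen marginal variances are at most $K^2$. For $\gamma>1/2$ it holds if $|[A(t)^k]_{j*}|=O(k^{-\gamma})$ uniformly, which is a decay condition on the coordinatewise functional dependence measure.

Several of our counterexamples have much more structure. For $\ell=0,1$, let $\Sigma_\ell(t)=\mathbb E[\tilde{\mathbf x}_0(t)\tilde{\mathbf x}_\ell(t)^\top]$.

**Definition 3.1.** A path $A(\cdot)$ is *regular* if

(a) every row and column of $A(t)$ has at most 64 nonzero entries;

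(b) every entry is infinitely differentiable, and it and all its derivatives are bounded by one;

(c) the first two derivatives of every entry of $\Sigma_0(\cdot)$ and $\Sigma_1(\cdot)$ are bounded by $K$.

A regular path lies in the sparse class $\mathcal G_0(64,64)$ of [10], and its frozen covariances satisfy the smoothness assumption of that paper.

### 3.2. Rate of convergence

We first assume nothing about memory beyond bounded variances.

**Theorem 3.1.** *Under Assumptions 1–3 with $\gamma=1/2$, we have $\mathcal E\le Cd/n$ and*
$$
\delta_{1/2}(n,d)\le C\,\frac dn\,e^{Cd/n}. \tag{3.1}
$$
*Conversely, there is an absolute constant $K_0$ such that for $K\ge K_0$, $n\ge8$ and $16\le d\le n^2$,*
$$
\delta_{1/2}(n,d)\ge c\,\frac dn\,e^{cd/n}. \tag{3.2}
$$
*The lower bound is attained by paths that are affine in $t$. They can be taken regular when $d\le n^{3/2}$.*

Suppose that $d=o(n)$. By Lemma 2.1, every linear statistic of the sample is then approximated with vanishing relative error. In the Gaussian case, the two models $\mathbf x$ and $\mathbf y$ are asymptotically indistinguishable. If instead $d/n\to\infty$, even the marginal variances of $\mathbf x$ can diverge.

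It is well known that a time-dependent change of basis can destabilize a stable linear system [15, 19]. Here this must be done at the smallest possible cost in dimension. We construct a small system $a(t)$ and then spread each of its variables over many coordinates; see Lemma 4.3. For a small system, write
$$
\Phi_{i,k}=a(t_i)a(t_{i-1})\cdots a(t_{i-k+1}),\qquad \Phi_{i,0}=I.
$$

**Example 3.1** (Two channels that cancel when frozen). Let $L\ge1$, $g>0$ and $0\le\rho<1$. Let $a(t)$ map $(u_0,\dots,u_L,z_1,z_2)$ to
$$
u_0'=tz_1-z_2,\qquad u_l'=gu_{l-1}\ \ (1\le l\le L),\qquad z_1'=\rho z_1+u_L,\qquad z_2'=\rho z_2+tu_L .
$$
A signal returns from $u_L$ to $u_0$ through two channels. One filters it and then multiplies by $t$, and the other does the same in the opposite order. For frozen $t$ the channels cancel. In (1.1) the multiplications occur at different times, so a feedback loop remains.

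Let $S(t)$ be the involution that replaces $z_2$ by $tz_1-z_2$. Let $a_*$ be the loop-free map
$$
u_0'=z_2,\qquad u_l'=gu_{l-1},\qquad z_1'=\rho z_1+u_L,\qquad z_2'=\rho z_2 .
$$

**Lemma 3.2.** *In Example 3.1, $a(t)^k=S(t)a_*^kS(t)$. If $\lambda>\rho$ solves $\lambda^L(\lambda-\rho)^2=g^L/n$, then $|\Phi_{n,k}|_2\ge\lambda^k/4$ for $0\le k\le n$.*

### 3.3. Short memory

Define the exponent
$$
\chi=\begin{cases}4\gamma/(2\gamma+1),&1/2\le\gamma\le3/2,\\ \gamma,&3/2\le\gamma\le2,\\ 2,&\gamma\ge2.\end{cases}
$$
For $d\ge2$, put $\theta=d^{1/\chi}/n$ if $\gamma\ne2$, and $\theta=\sqrt d\,(\log d)/n$ if $\gamma=2$.

**Theorem 3.3.** *Let $\gamma>1/2$.*

*(i) If $\theta\le c$, then $\delta_\gamma(n,d)\le C\theta$.*

*For $K\ge K_0(\gamma)$ and all sufficiently large $n$, the following also hold.*

*(ii) If $d\ge Cn^\chi$, then $\delta_\gamma(n,d)\ge\exp(n^c)$. For $\gamma\ge2$ this is attained by an affine path with $A(t)^4=0$ for every $t$.*

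*(iii) If $d\ge n^\chi(\log n)^{2\gamma+1}$, then some regular path satisfies Assumptions 1–3 and has $\delta\ge\exp(c\log^2n)$.*

For $\gamma\ne2$, parts (i) and (ii) locate the transition up to a constant factor in $d$. At $\gamma=2$ a factor $\log^2n$ remains between our bounds. For regular paths the transition is located up to a power of $\log n$. We do not claim that the rate in (i) is sharp below the threshold.

In the affine example of part (ii), every frozen process is a moving average of order three. So even finite-range dependence does not move the threshold past $n^2$.

For $\gamma<2$, part (ii) uses a rapidly rotating matrix of Markus–Yamabe type [15], whose higher derivatives are large. Part (iii) needs a different mechanism. The following one is suggested by echo cascades in plasmas; see [16].

**Example 3.2** (A chain of resonances). Let $0\le s_1<\dots<s_N\le n$, $T\ge2$ and $\kappa>0$. Let $a(t)$ act on $\mathbb C^{N+1}\cong\mathbb R^{2N+2}$ by
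$$
z_r'=e^{\iota\omega_r(t)}\Big\{\Big(1-\frac1T\Big)z_r+\frac\kappa Tz_{r-1}\Big\},\qquad
\omega_r(t)=\frac1{T^2}\sum_{l=1}^r(-1)^l(nt-s_l),
$$
for $0\le r\le N$, with $z_{-1}=0$.

This is a chain of narrow-band amplifiers. At a frozen time their frequencies are spread out, so no signal passes through many of them. However, amplifiers $r-1$ and $r$ are tuned to each other when $nt=s_r$. In (1.1) a signal can therefore be passed along the whole chain.

**Lemma 3.4.** *There are absolute constants $D,\kappa,T_1,C$ with the following property. Let $T\ge\max(T_1,2\sqrt n)$ and $N\ge1$ be integers with $(N+1)DT\le n$. Then $s_1,\dots,s_N$ in Example 3.2 can be chosen so that*
$$
\sup_{t\in[0,1]}|a(t)^k|_2\le Ce^{-k/(2T)}\quad(k\ge0),\qquad\max_{1\le i\le n}|\Phi_{i,i}|_2\ge e^N .
$$

### 3.4. Estimation and pattern recovery

Fix $t=t_i$ and a bandwidth $b_n$ with $[i-nb_n,i+nb_n]\subset[2,n]$. Let $w_m\ge0$ be weights on this window that sum to one, are symmetric about $i$, and are at most $C_0/(nb_n)$. The usual symmetric kernels give such weights. Put
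$$
\hat\Sigma_\ell=\sum_mw_m\mathbf x_{m-1}\mathbf x_{m-1+\ell}^\top,\qquad\ell=0,1.
$$
Row $j$ of the estimator $\hat A$ of [10] minimizes $|u|_1$ subject to $|[\hat\Sigma_1]_{*j}-\hat\Sigma_0u|_\infty\le\tau$. At interior time points, the second constraint in [10] is the transpose of this one.

**Theorem 3.5.** *Suppose that Assumptions 1–3 hold with $\gamma>1$, that Definition 3.1(c) holds, and that $|A(t)|_{\ell^1}\le M_d$. Let the innovations have independent components with sub-Gaussian norms at most $C_0$. Assume that $2\le d\le cn^{4\gamma/(2\gamma+1)}$ and $\log d\le nb_n$. If*
$$
\tau\ge C(1+M_d)\Big\{b_n^2+\sqrt{\frac{\log d}{nb_n}}+\theta\Big\},
$$
*where $C$ also depends on $C_0$, then with probability at least $1-d^{-1}$,*
$$
|\hat A-A(t)|_\infty\le2\tau\,|\Sigma_0(t)^{-1}|_{\ell^1}.
$$

This is the entrywise bound of [10], with the additional term $\theta$ and without the spectral norm condition. Since $4\gamma/(2\gamma+1)>4/3$, the dimension may exceed the sample size. On the same event, thresholding $\hat A$ at the displayed bound selects no zero entry and retains every entry larger than twice the bound.

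## 4. Proofs

**Proof of Lemma 2.1.** Write $\mathbf x_i=\mathcal X_i\mathbf e$ and $\mathbf y_i=\mathcal Y_i\mathbf e$, where $\mathcal X_i$ and $\mathcal Y_i$ are bounded maps from the sequence space to $\mathbb R^d$. Then $\mathcal Y_i=\mathcal X_i(I+V)$. Indeed, the two sides agree for $i\le0$, and by (2.1) they satisfy the same recursion.

Let $\psi$ and $\phi$ be the coefficient sequences of $f(\mathbf x)$ and $f(\mathbf y)$. We have $\phi=(I+V)^\top\psi$, $\|f(\mathbf x)\|=|\psi|$ and $\|f(\mathbf y)\|=|\phi|$. The second bound in (2.2) follows.

The operator $V$ has finite rank and $V^{n+1}=0$. It preserves the finite-dimensional space $W$ spanned by the ranges of $V$ and $V^\top$, and it vanishes on $W^\perp$. On $W$ we have $\operatorname{tr}V=0$ and $\det(I+V)=1$. So the singular values $\sigma_k$ of $I+V$ on $W$ satisfy
$$
\sum_k(\sigma_k^2-1-\log\sigma_k^2)=\mathcal E .
$$
Every summand is nonnegative. Hence $\sigma_k^{-2}\le e^{1+\mathcal E}$ for all $k$, which proves the first bound.

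Now let the innovations be Gaussian. The two processes coincide up to time zero. By (2.1), the past of $\mathbf y$ determines the past innovations. Given its past, $\mathbf y_i$ is thus normal with identity covariance and mean $A_i\mathbf y_{i-1}+\sum_kV_{i,k}\mathbf e_{i-k}$. By the chain rule, the Kullback–Leibler divergence of the law of $\mathbf y$ from that of $\mathbf x$ is $\mathcal E/2$. Pinsker's inequality completes the proof. ∎

We shall use the following consequence of the Cauchy–Schwarz inequality. If $(Fu)_i=\sum_{k\ge0}F_{i,k}u_{i-k}$ and $\beta_k>0$, then
$$
|F|_2^2\le\Big(\sum_k\beta_k^{-2}\Big)\sup_i\sum_k\beta_k^2|F_{i,k}|_F^2. \tag{4.1}
$$

**Lemma 4.1.** *Under Assumptions 1–3, $\mathcal E\le(K+K^2)^2d/n$ and $|V|_2\le Cd^{(2\gamma+1)/(4\gamma)}/n$.*

**Proof of Lemma 4.1.** Fix $1\le i\le n$. Put $A=A_i$, $B=A_{i-1}$, $D_k=A^k-B^k$ and $\varepsilon=K\sqrt d/n$. Summing Assumptions 2 and 3 over the coordinates gives
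$$
\sum_k|D_k|_F^2\le\varepsilon^2,\qquad\sum_{k\ge l}|A^k|_F^2\le K^2d(1+l)^{1-2\gamma},
$$
and the second bound also holds for $B$. Together with (2.1) and $|A-B|_2\le K/n$, this proves the bound on $\mathcal E$.

Let $T_0=\lceil(48K^2d)^{1/(2\gamma)}\rceil$. Then $\sum_{k\ge T_0}|A^k|_F^2\le T_0/48$, and likewise for $B$. The average of
$$
|A^T|_F^2+|B^T|_F^2+\frac{T_0}{48\varepsilon^2}|D_T|_F^2
$$
over $T_0\le T<2T_0$ is at most $1/16$. So some $T$ in this range satisfies
$$
|A^T|_2\le\tfrac14,\qquad|B^T|_2\le\tfrac14,\qquad|D_T|_2\le\varepsilon\sqrt{3/T_0}. \tag{4.2}
$$

Take $\beta_k=2^{k/(2T_0)}$. Then $\beta_k\le3$ for $k<T_0+T$, and $\beta_{k+T}\le2\beta_k$. For an arbitrary cutoff $k_1$, define
$$
Q_B^2=\sum_{k=T_0}^{k_1}\beta_k^2|B^k|_F^2,\qquad Q_D^2=\sum_{k=T_0}^{k_1}\beta_k^2|D_k|_F^2 .
$$
Separate the first $T$ terms of each sum. For the other terms use $B^{k+T}=B^TB^k$ and $D_{k+T}=A^TD_k+D_TB^k$. By (4.2),
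$$
Q_B\le3\sqrt{T_0/48}+\tfrac12Q_B,\qquad Q_D\le3\varepsilon+\tfrac12Q_D+2\varepsilon\sqrt{3/T_0}\,Q_B .
$$
Thus $Q_B\le\sqrt{T_0}$ and $Q_D\le13\varepsilon$, uniformly in $k_1$.

Add the terms with $k<T_0$ and note that $T_0\le Cd$. We obtain $\sum_k\beta_k^2|B^k|_F^2\le Cd$ and $\sum_k\beta_k^2|D_k|_F^2\le Cd/n^2$. By (2.1), $\sum_k\beta_k^2|V_{i,k}|_F^2\le Cd/n^2$. Since $\sum_k\beta_k^{-2}\le CT_0$, (4.1) gives $|V|_2^2\le CT_0d/n^2$. ∎

The next lemma is the freezing argument [9, 11] in our setting.

**Lemma 4.2.** *Suppose that Assumptions 1 and 3 hold and $d\ge2$. Let $\theta'=d^{1/\min(\gamma,2)}/n$, multiplied by $\log d$ if $\gamma=2$. If $\theta'\le c$, then $\delta\le C\theta'$.*

**Proof of Lemma 4.2.** Let $H=\max_{i,j}\sum_kk\,|[A_i^k]_{j*}|$. Fix $i$ and $j$, and put $A=A_i$. As in the preceding proof, Assumption 3 gives a $T\in[T_0,2T_0)$ with $|A^T|_2\le1/2$.

Write $k\ge T$ as $k'+qT$ with $T\le k'<2T$. Then $k\,|[A^k]_{j*}|\le(q+1)2^{-q}k'\,|[A^{k'}]_{j*}|$. Summing over $q$, and then applying the Cauchy–Schwarz inequality on dyadic blocks, we get
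$$
\sum_kk\,|[A^k]_{j*}|\le4\sum_{k<4T_0}k\,|[A^k]_{j*}|\le8K\sum_{r\ge0:\,2^r<4T_0}2^{r(2-\gamma)}.
$$
Hence $\sqrt d\,H/n\le C\theta'$.

Let $\bar\sigma=\sup_{i\le n}\sup_{|v|=1}\|v^\top\mathbf x_i\|$, which is finite. Iterating (1.1) gives
$$
\mathbf x_i-\mathbf y_i=\sum_{k\ge1}A_i^k(A_{i-k}-A_i)\mathbf x_{i-k-1}.
$$
So $\delta\le KH\bar\sigma/n$. For a unit vector $v$ we have $\|v^\top\mathbf x_i\|\le|v|_1(K+\delta)$, whence $\bar\sigma\le\sqrt d(K+\delta)$. Therefore $\delta\le C\theta'(K+\delta)$, and the claim follows. ∎

We now describe how a small system is spread over many coordinates. Let $m\ge16$ be a power of 16. We use one of two doubly stochastic $m\times m$ matrices $P$.

- The *sparse* choice is the de Bruijn matrix. Its entry $P_{jl}$ is $1/16$ if $l-16j\in\{0,\dots,15\}$ modulo $m$, and zero otherwise. It has 16 nonzeros in each row and column.
- The *dense* choice has all entries equal to $1/m$.

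For either choice, $|P^k|_2=1$, and all rows of $P^k$ have the same squared norm $\pi_k$. In the sparse case each row of $P^k$ is uniform on $\min(16^k,m)$ points, so $\pi_k=\max(16^{-k},1/m)$. In the dense case $\pi_k=1/m$ for $k\ge1$.

**Lemma 4.3.** *Let $a(\cdot)$ be a smooth $q\times q$ path and $h_{p,k}=\sup_t|\partial_t^p\{a(t)^k\}|_2$. For $d\ge qm$, let $A(t)$ be $a(t)\otimes P$ padded with zeros. Suppose that*
$$
h_{1,1}+\sum_k\pi_kh_{1,k}^2+\sum_k(1+k)^{2\gamma-1}\pi_kh_{0,k}^2\le K. \tag{4.3}
$$
*Then Assumptions 1–3 hold, and for every $1\le i\le n$,*
$$
\delta\ge\Big(\frac1{qm}\sum_k|\Phi_{i,k}|_2^2\Big)^{1/2}-K. \tag{4.4}
$$
*Definition 3.1(c) holds if, in addition,*
$$
\sum_k\pi_k\,h_{p,k}\,h_{p',k+\ell}\le K/4\qquad(p+p'\le2,\ \ell=0,1). \tag{4.5}
$$

**Proof of Lemma 4.3.** The padded coordinates are white noise. On the other coordinates $A(t)^k=a(t)^k\otimes P^k$, so each row of its $p$th derivative has norm at most $h_{p,k}\sqrt{\pi_k}$. This gives Assumptions 1–3.

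An entry of $\Sigma_\ell(t)$ is a sum over $k$ of inner products of a row of $A(t)^k$ with a row of $A(t)^{k+\ell}$. Termwise differentiation and (4.5) give Definition 3.1(c).

The variances of the first $qm$ coordinates of $\mathbf x_i$ add up to $\sum_k|\Phi_{i,k}\otimes P^k|_F^2\ge\sum_k|\Phi_{i,k}|_2^2$. Since $\|Y_{ij}\|\le K$, (4.4) follows. ∎

Whenever we verify (4.3) or (4.5) below, the left side is bounded by a constant that depends only on $\gamma$. This determines $K_0$.

**Proof of Lemma 3.2.** The definition of $a(t)$ gives $tz_1'-z_2'=\rho(tz_1-z_2)$. Hence $a(t)=S(t)a_*S(t)$, and the first claim follows.

For $1\le i\le n$, the map $U=S(t_i)S(t_{i-1})$ adds $z_1/n$ to $z_2$, and so does not depend on $i$. Since $a(t_i)=S(t_i)a_*US(t_{i-1})$, we have
$$
\Phi_{n,k}=S(t_n)(a_*U)^kS(t_{n-k}).
$$
Direct substitution shows that
$$
u_l=(g/\lambda)^l,\qquad z_1=n(\lambda-\rho),\qquad z_2=\rho
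$$
is an eigenvector of $a_*U$ with eigenvalue $\lambda$. Finally, $S(t)^{-1}=S(t)$ has norm at most 2. ∎

**Proof of Theorem 3.1.** The upper bounds follow from Lemma 4.1 and (2.2) with $f(\mathbf x)=X_{ij}$.

For the lower bound, take $1\le T\le n$ and use Example 3.1 with
$$
L=1,\qquad\rho=1-1/T,\qquad\lambda=1+1/T,\qquad g=4n\lambda/T^2. \tag{4.6}
$$
These values satisfy the equation in Lemma 3.2, and $h_{1,1}=1$. The entries of $a_*^k$ are at most $(1+gk)\rho^{\max(k-3,0)}$. Since $S(t)$ is affine, $h_{p,k}\le C(1+gk)e^{-k/T}$ for $p\le2$. Also,
$$
\sum_k(1+gk)^2e^{-2k/T}\le C(T+g^2T^3)\le Cn^2/T .
$$
Hence (4.3) holds with $\gamma=1/2$ for the dense $P$ whenever $m\ge n^2/T$. If moreover $T\ge\sqrt n$, then $g\le8$. In that case (4.3) and (4.5) hold for the sparse $P$, and the path is regular.

Let $64n\le d\le n^2$. Choose $m$ to be the largest power of 16 with $4m\le d$, and put $T=n^2/m$. Then $1\le T\le n$, and $T\ge\sqrt n$ if $d\le n^{3/2}$. Put $x=n/T=m/n$, so that $d/(64n)<x\le d/(4n)$. By Lemma 3.2,
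$$
\frac1{4m}\sum_{k\le n}|\Phi_{n,k}|_2^2\ge\frac{cT\lambda^{2n}}m\ge\frac{ce^x}{x^2}.
$$
By (4.4), this proves (3.2) for $d\ge C_1n$, where $C_1\ge64$ depends only on $K$.

It remains to treat $16\le d<C_1n$. Let $m$ be the largest power of 16 not exceeding $d$, and let $T=\lfloor\min(m,n/2)\rfloor$. Then $T\ge4$ and $T\asymp m\asymp d$. Use the scalar path $a(t)=1-(1+t)/T$ and the sparse $P$. We have $h_{p,k}\le Ce^{-k/(2T)}$ for $p\le2$. Since $T\le m$, (4.3) and (4.5) hold, and the path is regular.

For $T\le k\le2T$,
$$
\Phi_{n,k}-a(1)^k=\prod_{l=0}^{k-1}\Big\{a(1)+\frac l{nT}\Big\}-a(1)^k\ge a(1)^k\,\frac{k(k-1)}{2nT}\ge\frac{cT}n .
$$
Therefore
$$
\delta^2\ge\sum_k\pi_k\{\Phi_{n,k}-a(1)^k\}^2\ge\frac{cT^3}{mn^2}\ge c\,\frac{d^2}{n^2}.
$$
As $d/n<C_1$, this is (3.2). ∎

**Proof of Lemma 3.4.** We take $s_r=(rD+\xi_r)T$, where $\xi_r\in[-1,1]$ and $D\ge4$ is an even integer.

*Step 1: the frozen system.* This step applies to every choice of the $\xi_r$. Pairing consecutive terms in the definition of $\omega_r$ shows that $|\omega_r(t)|\le2n/T^2\le1/2$. Moreover,
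$$
\omega_{r+2}(t)-\omega_r(t)=(-1)^{r+1}(s_{r+2}-s_{r+1})/T^2 .
$$
Thus the frequencies whose indices have a given parity are monotone in the index, with gaps of at least $1/T$.

The matrix $a(t)$ is lower bidiagonal, with diagonal entries $\lambda_r=(1-1/T)e^{\iota\omega_r(t)}$. Entry $(r+p,r)$ of $(z-a(t))^{-1}$ has modulus
$$
(\kappa/T)^p\prod_{l=r}^{r+p}|z-\lambda_l|^{-1}.
$$
Let $|z|=1-1/(2T)$, and let $q_l$ be one plus $T$ times the angle between $z$ and $\lambda_l$. Then $|z-\lambda_l|\ge cq_l/T$ with $c$ absolute. By the spacing of the frequencies, at most $4x$ of the $q_l$ are at most $x$. So the $j$th smallest is at least $j/4$. For $p\ge1$ it follows that
$$
\prod_{l=r}^{r+p}q_l^{-1}\le\frac{4^p}{(p+1)!}\sum_{l=r}^{r+p}q_l^{-2}.
$$
The integral of each $q_l^{-2}$ over the argument of $z$ is at most $2/T$. Cauchy's formula now gives
$$
\big|[a(t)^k]_{r+p,r}\big|\le C\,\frac{(C\kappa)^p}{p!}\,e^{-k/(2T)}
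$$
with $C$ absolute. The same bound is immediate for $p=0$. Summing over the diagonals yields $|a(t)^k|_2\le Ce^{C\kappa}e^{-k/(2T)}$, uniformly in $N$.

*Step 2: the time-varying product.* Put $p_r=(r+\frac12)DT$ and $I=p_N\le n$. Expand entry $(N,0)$ of $\Phi_{I,I}$ according to the times $i_1<\dots<i_N$ at which the signal moves to the next amplifier. The phase of one term is
$$
\frac1{T^2}\sum_{r=1}^N(-1)^r\sum_{i=i_r}^I(i-s_r)
=\sum_{r=1}^N(-1)^r\,\frac{(I+\frac12-s_r)^2-(i_r-\frac12-s_r)^2}{2T^2}.
$$
Hence this entry has modulus $(1-1/T)^{I-N}\kappa^N|J(\xi)|$, where
$$
J(\xi)=T^{-N}\sum_{1\le i_1<\dots<i_N\le I}\ \prod_{r=1}^N\exp\Big\{(-1)^{r+1}\frac\iota2\Big(\frac{i_r-1/2}T-rD-\xi_r\Big)^2\Big\}.
$$
We have $(1-1/T)^{I}\ge e^{-3ND}$. With $\kappa=e^{3D+1}$, it suffices to find $\xi$ with $|J(\xi)|\ge1$.

*Step 3: averaging over the crossing times.* Let the $\xi_r$ be iid with a fixed infinitely differentiable density supported in $[-1,1]$. Put
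$$
G_\pm(x)=\mathbb E\,e^{\pm\iota(x-\xi_1)^2/2}.
$$
This is $e^{\pm\iota x^2/2}$ times the Fourier transform of a smooth, compactly supported function. Hence it is a Schwartz function. By the Fresnel integral, $|\int G_\pm|=\sqrt{2\pi}>2$.

Set $f_r(i)=T^{-1}G_\pm((i-\frac12)/T-rD)$, where the sign is $(-1)^{r+1}$. By independence,
$$
\mathbb EJ(\xi)=\sum_{1\le i_1<\dots<i_N\le I}\ \prod_{r=1}^Nf_r(i_r).
$$
Let $\Gamma=1+\int|G_+|$, $\eta=1/(6\Gamma^2)$ and $W_r=(p_{r-1},p_r]$. Choose first $D$ and then $T_1\ge\kappa$ large enough. Convergence of Riemann sums gives, for $T\ge T_1$,
$$
\sum_{i\in\mathbb Z}|f_r(i)|\le\Gamma,\qquad\sum_{i\notin W_r}|f_r(i)|\le\eta,\qquad\Big|\sum_{i\in W_r}f_r(i)\Big|\ge2. \tag{4.7}
$$
These three quantities do not depend on $r$.

*Step 4: the ordered sum.* Define $F_0\equiv1$ and $F_r(i)=\sum_{l=1}^if_r(l)F_{r-1}(l-1)$ for $0\le i\le I$. Put
$$
J_r=|F_r(p_r)|,\qquad M_r=\max_i|F_r(i)|,\qquad\Delta_r=\max_{i\ge p_r}|F_r(i)-F_r(p_r)|.
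$$
Split the sum defining $F_r$ according to whether $l\in W_r$. By (4.7),
$$
J_r\ge2J_{r-1}-\Gamma\Delta_{r-1}-\eta M_{r-1},\qquad
M_r\le\Gamma(J_{r-1}+\Delta_{r-1})+\eta M_{r-1},\qquad
\Delta_r\le\eta M_{r-1}.
$$

We claim that $M_r\le3\Gamma J_r$ and $\Delta_r\le J_r/(2\Gamma)$ for all $r$. This is clear for $r=0$. If it holds for $r-1$, then $\eta M_{r-1}\le J_{r-1}/(2\Gamma)$. The first inequality above then gives $J_r\ge J_{r-1}$, and the other two give the claim for $r$.

Thus $|\mathbb EJ(\xi)|=J_N\ge J_0=1$. So some $\xi\in[-1,1]^N$ has $|J(\xi)|\ge1$. ∎

**Proof of Theorem 3.3.** For $\gamma\le3/2$, Lemma 4.1 gives $|V|_2\le C\theta\le1/2$. The second bound in (2.2) gives $\delta\le|V|_2(K+\delta)$, and so $\delta\le2K|V|_2$. For $\gamma>3/2$ we apply Lemma 4.2. This proves (i).

*Parts (ii) and (iii) for $\gamma\ge2$.* For (ii), use (4.6) with $T=1$. Take the dense $P$, with $m$ the smallest power of 16 that is at least $n^2$. Then $a(t)^4=0$, $h_{1,1}=1$, and $h_{p,k}\le Cn$ for $p\le1$ and $k\le3$. So (4.3) holds. Lemma 3.2 and (4.4) give $\delta\ge c2^n/n-K$ whenever $d\ge64n^2$.

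For (iii), use Example 3.1 with $\rho=0$, $g=2$ and $L=\lceil\log_2n\rceil+1$. Then $a_*$ is a weighted shift. For $p\le2$ we have $h_{p,k}\le C2^k$ if $k\le L+2$, and $h_{p,k}=0$ otherwise. Take the sparse $P$ with $m\asymp n^2(\log n)^{2\gamma-1}$. Then (4.3) and (4.5) hold, and the path is regular. It uses $(L+3)m\le Cn^2(\log n)^{2\gamma}\le d$ coordinates. Since $\lambda^{L+2}=2^L/n\ge2$, we obtain $\delta\ge\exp(cn/\log n)$.

*Parts (ii) and (iii) for $1/2<\gamma<2$.* Put
$$
T=\big\lceil\max\{n^{2/(2\gamma+1)},2\sqrt n\}\big\rceil .
$$
Use the sparse $P$, with $m$ the smallest power of 16 that is at least $T^{2\gamma}$. For large $n$,
$$
m\asymp n^\chi,\qquad n^2/T\le m,\qquad n/T^2\le1/4,\qquad n/T\ge n^c .
$$

Consider the bound
$$
h_{p,k}\le C(kn/T^2)^pe^{-k/(2T)}. \tag{4.8}
$$
If (4.8) holds for $p\le1$, then (4.3) holds. If it holds for $p\le2$, then (4.5) holds as well. To see this, use $\pi_k\le16^{-k}+1/m$. The first term contributes $O(1)$ to each sum, because $n/T^2\le1$. The second contributes at most $C(T^{2\gamma}+n^2/T)/m=O(1)$.

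For (ii), let
$$
\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
a_0=I+\frac1T\begin{pmatrix}-1&10\\0&-1\end{pmatrix},\qquad
a(t)=e^{-nt\Omega/T}a_0\,e^{nt\Omega/T}.
$$
Then $|a(t)^k|_2=|a_0^k|_2\le Ce^{-k/(2T)}$ and $|\partial_ta(t)|_2\le Cn/T^2$. The product rule gives (4.8) for $p\le1$. On the other hand, $|\Phi_{n,n}|_2=|(a_0e^{\Omega/T})^n|_2$, and
$$
a_0e^{\Omega/T}=I+\frac1T\begin{pmatrix}-1&9\\1&-1\end{pmatrix}+O(T^{-2})
$$
has an eigenvalue $1+2/T+O(T^{-2})$. Hence $|\Phi_{n,n}|_2\ge e^{n/T}$ for large $n$. By (4.4), part (ii) holds for $d\ge2m$.

For (iii), use Lemma 3.4 with $N=\lceil\log^2n\rceil$, which is admissible for large $n$. As a real matrix, $a(t)$ has at most four nonzeros in each row and column. Also $|\partial_t^pa(t)|_2\le2(n/T^2)^p$ for every $p\ge0$. Lemma 3.4 and the product rule give (4.8) for $p\le2$. So the lifted path satisfies Assumptions 1–3 and is regular. It uses $(2N+2)m\le Cn^\chi\log^2n\le d$ coordinates, and (4.4) gives
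$$
\delta\ge\frac{e^N}{\sqrt{(2N+2)m}}-K\ge\exp(c\log^2n).\qquad∎
$$

**Proof of Theorem 3.5.** The restriction on $d$ gives $|V|_2\le1/2$ by Lemma 4.1, and $\delta\le C\theta\le C$ by Theorem 3.3(i). By (2.2), $\|f(\mathbf x)\|\le2\|f(\mathbf y)\|$ for every linear functional $f$.

Write $(X_{1j},\dots,X_{nj})^\top=R_j\mathbf e$ and $(Y_{1j},\dots,Y_{nj})^\top=\tilde R_j\mathbf e$. Then $|R_j|_2\le2|\tilde R_j|_2$. Apply (4.1) to $\tilde R_j$ with $\beta_k^2=(1+k)^\gamma$. Since $\gamma>1$, Assumption 3 gives
$$
\sum_k(1+k)^\gamma\big|[A_i^k]_{j*}\big|^2\le C\sum_{r\ge0}2^{r(1-\gamma)}\le C .
$$
Hence $|R_j|_2\le C$. Each entry of $\hat\Sigma_\ell$ is therefore a quadratic form $\mathbf e^\top Q\mathbf e$ with $|Q|_2\le C/(nb_n)$ and $|Q|_F^2\le C/(nb_n)$.

The Hanson–Wright inequality [18, Theorem 1.1] states that, for independent centered components with sub-Gaussian norms at most $C_0$,
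$$
\mathbb P\big(|\mathbf e^\top Q\mathbf e-\mathbb E\,\mathbf e^\top Q\mathbf e|>x\big)\le2\exp\big\{-c\min(x^2/|Q|_F^2,\ x/|Q|_2)\big\},
$$
where $c$ depends on $C_0$. It extends to our finite-rank forms by truncating the innovation sequence. A union bound gives $\max_\ell|\hat\Sigma_\ell-\mathbb E\hat\Sigma_\ell|_\infty\le C\sqrt{\log d/(nb_n)}$ with probability at least $1-d^{-1}$.

By Assumption 2 and the Cauchy–Schwarz inequality,
$$
\big|\mathbb E\,\mathbf x_{m-1}\mathbf x_{m-1+\ell}^\top-\Sigma_\ell(t_m)\big|_\infty\le C(\delta+1/n).
$$
Definition 3.1(c) and the symmetry of the weights give $|\sum_mw_m\Sigma_\ell(t_m)-\Sigma_\ell(t)|_\infty\le Cb_n^2$. On the above event, therefore,
$$
\max_\ell|\hat\Sigma_\ell-\Sigma_\ell(t)|_\infty\le\varepsilon:=\tau/(1+M_d).
$$

The last step is the standard argument of [3, 10, 12]. Since $\Sigma_1(t)=\Sigma_0(t)A(t)^\top$, every true row is feasible. Thus $|\hat A|_{\ell^1}\le M_d$, and
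$$
|\Sigma_0(t)\{\hat A-A(t)\}^\top|_\infty\le\varepsilon M_d+\tau+\varepsilon=2\tau .
$$
Multiplying by $\Sigma_0(t)^{-1}$ completes the proof. ∎
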